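\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}

\title{\bf Inference and Sampling of $K_{33}$-free Ising Models:\\ A Short Proof via Orthogonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likhosherstov, Maximov and Chertkov proved that, for a zero-field Ising model on $N$ spins whose graph has no $K_{33}$ minor, the partition function and an exact sample can be obtained in $O(N^{3/2})$ steps. We give a short proof that uses no perfect matchings or Pfaffians and quotes no result on planar Ising models or sparse elimination. The squared partition function of a planar model is proportional to $\det(I-S)$ for an orthogonal matrix $S$. We prove this known identity by checking the interactions $0$ and $\pm\infty$. Orthogonality makes every principal submatrix of $I-S$ invertible, and conditioning on an edge preserves it. As a result, a single Schur complement operation, repeated along a single tree, performs both planar inference and planar sampling. The $K_{33}$-free case follows by removing one piece of the graph at a time.
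\end{abstract}

\section{Introduction}

Exact inference in the Ising model is NP-hard even without a magnetic field \citep{barahona}, so efficient algorithms must exploit the topology of the interactions. Graphs without a $K_{33}$ minor include all planar graphs and have unbounded genus. Nevertheless, \citet[Theorem~2]{lmc} showed that zero-field models on them admit inference and sampling in $O(N^{3/2})$ steps. We give a simpler proof of that theorem.

\textbf{Related work.} \citet{kac-ward} expressed the planar partition function through a determinant; see \citet{lis} for a short proof. \citet{kasteleyn} and \citet{fisher} reduced it to counting perfect matchings. Nested dissection \citep{lrt} evaluates such determinants in $O(N^{3/2})$ steps provided no pivot vanishes, and \citet{wilson} sampled planar perfect matchings within the same bound. \citet{tm09,tm13} developed these methods for the square lattice. A recent sampler based on the Kac--Ward formula \citep{liu} avoids matchings but takes $O(N^{5/2})$ steps.

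The proof of \citet{lmc} maps spins to matchings of an expanded dual graph, applies Kasteleyn's theorem, nested dissection and Wilson's algorithm, and then runs a dynamic program over triconnected components. Their sequel \citep{lmc2} streamlines and extends the last step and keeps the planar part, where most of the work lies. These are the only proofs of the full theorem that we know.

\textbf{Contribution.} We replace the planar part using three observations about one matrix $I-S$.
\begin{enumerate}
\item Its determinant identity is quadratic in each edge weight, so three values per edge suffice to prove it. At these values $S$ is a signed permutation matrix, and the identity reduces to Euler's formula.
\item Since $S$ is orthogonal, every set of indices can be eliminated.
\item Conditioning on an edge only resets its weight. The graph and its decomposition never change, so the sampler reuses the one operation needed for inference.
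\end{enumerate}
Apart from textbook facts, we quote only linear-time graph algorithms: planar embedding, planar separators, and splitting at one or two vertices.

Several ingredients are borrowed. Up to phases and a permutation, $I-S$ is the Kasteleyn matrix of the bipartite graph used by \citet{dubedat}, and the identity itself is known from his work and from \citet[Theorem~3.1]{cdc}. On the square lattice, $S$ is the network model studied by \citet{merz}, and \citet{cimasoni} expands a related determinant over boundary curves of subgraphs. Our signs are chosen by Kasteleyn's face-by-face method. Inside and outside messages on a dissection tree come from \citet{find} and from \citet{tm13}, the closest earlier algorithm. Handling one half, updating, and then handling the other half is familiar from spanning tree sampling \citep{cmn,durfee}. Balancing boundaries with separators is standard \citep{frederickson}. Replacing a piece by an effective edge is the idea of \citet{lmc}, who follow \citet{straub}. What we have not seen elsewhere is the three-value proof of the identity and the use of orthogonality to justify elimination throughout the sampling.

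\textbf{Structure.} Sections~\ref{sec:def} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:matrix} introduces the matrix, and Section~\ref{sec:dp} solves the planar case. Section~\ref{sec:k33} derives the main theorem and compares the proofs. All lemmas are proved in Appendix~\ref{app:proofs}.

\section{Definitions and Notations}\label{sec:def}

Throughout, $G=(V,E)$ is a simple graph on $N$ vertices. It is \textit{$K_{33}$-free} if it has no $K_{3,3}$ minor. An edge $\{u,v\}$ has two \textit{darts}: $d=(u,v)$, which leaves $u$, and its reverse $\bar d=(v,u)$. When $G$ is embedded in the plane, $\rho d$ denotes the next dart counterclockwise among those leaving the same vertex as $d$.

Let $\left(\begin{smallmatrix}B&C\\C'&D\end{smallmatrix}\right)$ be a square matrix with $B$ invertible. \textit{Eliminating} the indices of the \textit{pivot block} $B$ leaves the Schur complement $D-C'B^{-1}C$ and divides the determinant by $\det B$. Eliminating two index sets in succession is the same as eliminating their union. The empty matrix has determinant $1$.

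\section{Problem Setup}\label{sec:prob}

For $x\in\{\pm1\}^V$ and $e=\{u,v\}$, write $x_e=x_ux_v$. The \textit{zero-field Ising (ZFI) model} with interactions $J\in\mathbb{R}^E$ is the distribution
\[
\PP(x)=\frac1Z\exp\Bigl(\sum_{e\in E}J_ex_e\Bigr).
\]
\textit{Inference} means computing the normalizing constant $Z$, and \textit{sampling} means drawing $x$ exactly from $\PP$. As in \citet{lmc}, a step is an exact operation on real numbers (including exponentials and square roots) or a toss of a coin with a given bias.

For \textit{weights} $t\in[-1,1]^E$, put
\[
w_t(x)=\prod_{e\in E}(1+t_ex_e),\qquad W(t)=2^{-N}\sum_x w_t(x).
\]
Call $t$ \textit{admissible} if $W(t)>0$, and then let $\PP_t$ be the distribution proportional to $w_t$. It is invariant under the flip $x\mapsto-x$. The choice $t_e=\tanh J_e$ gives $\PP_t=\PP$ and $Z=2^NW(t)\prod_e\cosh J_e$, so it suffices to compute $W(t)$ and to sample from $\PP_t$.

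The weights $\pm1$ express conditioning. For $s=\pm1$, let $t^{e\to s}$ be $t$ with $t_e$ replaced by $s$; we say that $e$ is \textit{pinned} to $s$. Since $(1+t_ex_e)\mathbf 1[x_e=s]=\frac12(1+st_e)(1+sx_e)$,
\begin{equation}\label{eq:pin}
\PP_t(x_e=s)=\frac{1+st_e}{2}\cdot\frac{W(t^{e\to s})}{W(t)}.
\end{equation}
If this probability is positive, then $t^{e\to s}$ is admissible and $\PP_t(\,\cdot\mid x_e=s)=\PP_{t^{e\to s}}$.

\section{Reducing Planar ZFI Model to an Orthogonal Matrix}\label{sec:matrix}

In this section and the next, $G$ is connected and planar, with $N\ge2$. We fix a plane embedding, which takes $O(N)$ steps to find \citep{boyer}.

\subsection{The Matrix and Its Signs}

All matrices are indexed by darts, and $R_d$ denotes row $d$ of a matrix $R$. Let $R$ be the signed permutation matrix with $R_{d,\rho d}=-1$ for one dart leaving each vertex and $R_{d,\rho d}=1$ for all other darts. Fix an \textit{orientation}, that is, signs $\varepsilon_d=-\varepsilon_{\bar d}\in\{\pm1\}$. Define $S=S(t)$ by setting, for each dart $d$ of each edge $e$,
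\begin{equation}\label{eq:S}
S_d=\cos\theta_e\,R_d+\varepsilon_d\sin\theta_e\,R_{\bar d},
\qquad\text{where}\quad
\cos\theta_e=\frac{1-t_e^2}{1+t_e^2},\quad \sin\theta_e=\frac{2t_e}{1+t_e^2}.
\end{equation}
Thus $S$ arises from $R$ by rotating the two rows of each edge. In particular, $S$ is orthogonal.

Suppose that $t\in\{-1,0,1\}^E$ has support $F$. Then $S_d=\varepsilon_dt_eR_{\bar d}$ for $e\in F$, and $S_d=R_d$ otherwise. So $S$ is a signed permutation matrix, which sends $d$ to $\rho\bar d$ if $e\in F$ and to $\rho d$ if not. In words: run along an edge of $F$, then turn around its endpoint until the next edge of $F$ appears. This is the usual rule for tracing faces. The cycles of the permutation therefore correspond bijectively to the faces of the components of $(V,F)$, where each component is viewed as a plane graph on its own and an isolated vertex has one face. We call these the \textit{faces of $F$}. The \textit{sign} of a face is the product of the entries of $S(\mathbf 1_F)$ along its cycle, where $\mathbf 1_F$ is the indicator of $F$.

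\begin{lemma}\label{lem:sign}
In $O(N)$ steps one can find an orientation for which every face of every $F\subseteq E$ is negative.
\end{lemma}

\subsection{Determinant and Pivots}

Fix this orientation and put $A(t)=I-S(t)$.

\begin{lemma}\label{lem:det}
For all weights $t$,
\begin{equation}\label{eq:det}
\det A(t)\prod_{e\in E}(1+t_e^2)=2^N\,W(t)^2.
\end{equation}
\end{lemma}

\paragraph{Example.} If $G$ is a single edge, then $R=-I$ and $W=1$, while $\det A=(1+\cos\theta)^2+\sin^2\theta=4/(1+t^2)$.

\begin{lemma}\label{lem:pivot}
If $t$ is admissible, every principal submatrix of $A(t)$ is invertible.
\end{lemma}

\section{Dynamic Programming within a Planar Graph}\label{sec:dp}

This section proves the planar case, with pinned edges allowed.

\begin{theorem}\label{th:planar}
For a connected planar graph with admissible weights $t$, one can compute $W(t)$ and sample from $\PP_t$ in $O(N^{3/2})$ steps.
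\end{theorem}

\subsection{Decomposition into a Tree of Edge Sets}

Regard each dart $d$ as a \textit{link} joining the edge of $\rho^{-1}d$ to the edge of $d$, drawn in the corner between them. This defines the \textit{medial graph}, a planar multigraph with vertex set $E$. The links at an edge with darts $d,\bar d$ are $d,\bar d,\rho d,\rho\bar d$. By \eqref{eq:S}, the two rows of $A$ belonging to that edge vanish outside these columns.

For $U\subseteq E$, let $U^\circ$ be the set of links with both ends in $U$, and $\partial U$ the set of links between $U$ and $E\setminus U$.

\begin{lemma}\label{lem:tree}
In $O(N^{3/2})$ steps one can build a binary tree $T$ of subsets of $E$ such that the root is $E$, the leaves are singletons, every non-leaf node is the disjoint union of its two children, and
\[
\sum_{U\in T}\bigl(|U|+|\partial U|^3\bigr)=O(N^{3/2}).
\]
\end{lemma}

\subsection{Inference via Dynamic Programming}

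Let $A_U$ be $A$ with the rows of all edges outside $U$ replaced by zeros. We view it as a matrix on $U^\circ\cup\partial U$, outside of which it vanishes. Matrices on different index sets are added after padding with zeros. The $U^\circ\times U^\circ$ block of $A_U$ is a principal submatrix of $A$, so it is invertible by Lemma~\ref{lem:pivot}. Let $\delta_U$ be its determinant, and let $\Sigma_U$ be the matrix on $\partial U$ left by eliminating $U^\circ$ from $A_U$. The \textit{message} of $U$ is
\[
\mu(U)=(\delta_U,\Sigma_U).
\]
It depends only on the weights in $U$.

Let $U$ and $U'$ be disjoint. Then $A_{U\cup U'}=A_U+A_{U'}$, and $(U\cup U')^\circ$ is the disjoint union of $U^\circ$, $(U')^\circ$ and $\partial U\cap\partial U'$. The matrix $A_{U'}$ vanishes in the rows and columns of $U^\circ$, and symmetrically, so eliminating the first two sets leaves $\Sigma_U+\Sigma_{U'}$. Hence $\mu(U\cup U')$ is given by the following \textit{merge}, written $\mu(U)*\mu(U')$:
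\begin{quote}
Eliminate $\partial U\cap\partial U'$ from $\Sigma_U+\Sigma_{U'}$, and multiply $\delta_U\delta_{U'}$ by the determinant of the pivot block.
\end{quote}
The pivot block is invertible because this product equals $\delta_{U\cup U'}\ne0$. Dense Gaussian elimination performs the merge in $O(1+|\partial U|^3+|\partial U'|^3)$ steps.

Compute the message of each leaf of $T$ in $O(1)$ steps, then merge upwards, storing all messages. By Lemma~\ref{lem:tree} this takes $O(N^{3/2})$ steps. At the root we get $\delta_E=\det A$, and \eqref{eq:det} gives $W(t)$.

\subsection{Sampling via Dynamic Programming}

We go through the edges in the order of the leaves of $T$. At each edge $e$ we draw $s$ with probability \eqref{eq:pin} for the current weights and pin $e$ to $s$. The weights stay admissible, and by the chain rule the values drawn have the law of $(x_e)_{e\in E}$. Since $G$ is connected, they determine $x$ up to a flip, which a fair coin decides.

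To evaluate \eqref{eq:pin} it is enough to know $\mu(E\setminus\{e\})=(\delta,\Sigma)$. Indeed, for every value of $t_e$, eliminating the links that do not meet $e$ gives
\begin{equation}\label{eq:leaf}
\det A=\delta\,\det\bigl(\Sigma+A_{\{e\}}\bigr),
\end{equation}
and the last determinant has order at most four. By \eqref{eq:det} and $W\ge0$,
\begin{equation}\label{eq:ratio}
\frac{W(t^{e\to s})}{W(t)}=\sqrt{\frac{2\det A(t^{e\to s})}{(1+t_e^2)\det A(t)}}.
\end{equation}
So each draw takes $O(1)$ steps. Algorithm~\ref{alg:visit} supplies the required messages. After inference, we call it on the root $E$ with the message of the empty set.

\begin{algorithm}[ht]
\caption{$\textsc{Visit}(U,\nu)$, where $\nu$ is the current message of $E\setminus U$}\label{alg:visit}
\begin{algorithmic}[1]
\If{$U=\{e\}$}
  \State Draw $s$ using $\nu$ and \eqref{eq:pin}, \eqref{eq:leaf}, \eqref{eq:ratio}. Set $t_e:=s$ and recompute $\mu(U)$.
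\Else \Comment{$U$ has children $U_1,U_2$}
  \State $\textsc{Visit}(U_1,\ \nu*\mu(U_2))$
  \State $\textsc{Visit}(U_2,\ \nu*\mu(U_1))$
  \State $\mu(U):=\mu(U_1)*\mu(U_2)$
\EndIf
\end{algorithmic}
\end{algorithm}

Every message is up to date when it is used. No weight in $U$ changes before the call at $U$, so the stored $\mu(U_2)$ is current in line~4. No weight outside $U$ changes during the call, so $\nu$ stays current. By induction, each call ends with the message of its own node refreshed, which covers lines~5 and~6.

Since $\partial(E\setminus U)=\partial U$, the three merges at $U$ take $O(1+|\partial U|^3+|\partial U_1|^3+|\partial U_2|^3)$ steps. Lemma~\ref{lem:tree} bounds the total by $O(N^{3/2})$. This proves Theorem~\ref{th:planar}. \qed

\section{$K_{33}$-free Topology}\label{sec:k33}

\subsection{ZFI Model over $K_{33}$-free Graphs}

A \textit{gluing sequence} is a list of connected simple graphs, called \textit{pieces}, each of which meets the union of the earlier ones in nothing, in one vertex, or in one edge with its two ends. The next lemma is the classical structure theorem of \citet{hall} in algorithmic form.

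\begin{lemma}\label{lem:glue}
If $G$ is $K_{33}$-free, one can find in $O(N)$ steps a gluing sequence of total size $O(N)$ whose pieces are planar or $K_5$, and whose union has vertex set $V$ and contains $G$.
\end{lemma}

\begin{theorem}\label{th:main}
For every ZFI model on a $K_{33}$-free graph with $N$ vertices, one can compute $Z$ and draw an exact sample in $O(N^{3/2})$ steps.
\end{theorem}

\begin{proof}
Give the additional edges of Lemma~\ref{lem:glue} weight $0$. Then $G$ is the union of a gluing sequence and all weights lie in $(-1,1)$. We recurse on the number of pieces; the empty graph has $W=1$. Subscripts now indicate the graph on which a model lives.

Let $H$ be the last piece, $G'$ the union of the others, and $Y$ their set of common vertices. Average $w_H$ over the spins in $V(H)\setminus Y$. The result is a positive, flip-invariant function of $x|_Y$ with mean $W_H$. If $|Y|\le1$, it is the constant $W_H$. If $Y$ is an edge $e$, it equals
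\[
W_H\cdot(1+t'_ex_e),\qquad t'_e=2\,\PP_H(x_e=1)-1\in(-1,1),
\]
and we give $e$ the weight $t'_e$ in $G'$, keeping its old weight in $H$. In both cases $W_G=W_HW_{G'}$, and $\PP_{G'}$ is the marginal of $\PP_G$ on $V(G')$.

Compute $W_{G'}$ and draw $x$ from $\PP_{G'}$ recursively. The remaining spins have conditional law $\PP_H(\,\cdot\mid x|_Y)$. To draw them, pin $e$ to $x_e$ if $Y$ is an edge $e$, sample a configuration of $H$, and flip it if it disagrees with $x$ on $Y$. Flip invariance shows that this has the required law.

By \eqref{eq:pin}, each piece needs at most two evaluations of $W$ and one sample. Use enumeration for pieces with at most five vertices and Theorem~\ref{th:planar} for the others. If the pieces have $N_1,N_2,\dots$ vertices, the total cost is $O(\sum_iN_i^{3/2})=O\bigl((\sum_iN_i)^{3/2}\bigr)=O(N^{3/2})$.
\end{proof}

\subsection{Discussion: Comparison with the Earlier Proof}

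The table lists what replaces each planar step of \citet{lmc,lmc2}.

\begin{center}
\small
\begin{tabular}{@{}p{0.13\linewidth}p{0.47\linewidth}p{0.32\linewidth}@{}}
\toprule
Step & Earlier proof & This proof\\
\midrule
Determinant & Triangulation, expanded dual, bijection with matchings; Pfaffian orientation and Kasteleyn's theorem (both quoted) & Signs of faces, and three values per edge\\[3pt]
Pivots & An initial matching, column swaps, a contracted graph; Wilson's nonsingularity lemma (quoted) & Orthogonality\\[3pt]
Cost & Generalized nested dissection (quoted) & One induction from the separator theorem\\[3pt]
Sampling & Minors of the inverse, enlarged separators, incremental LU updates, recursion on new graphs & A second pass with the same merge\\[3pt]
Conditioning & Matching or Ising models on modified graphs & Setting $t_e=\pm1$\\
\bottomrule
\end{tabular}
\end{center}

No generality is lost. \citet{lmc} also treat graphs whose nonplanar triconnected components have at most $C$ vertices, for a constant $C$. For these graphs the construction of Lemma~\ref{lem:glue} gives pieces that are planar or have at most $C$ vertices, and each adds at most $\max(3,C)$ edges per new vertex. Enumerating over the small pieces, the proof of Theorem~\ref{th:main} again gives $O(N^{3/2})$.

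\section{Conclusion}

Inference and sampling of $K_{33}$-free ZFI models follow from one orthogonal matrix per planar piece and one merge operation. Since the merge is dense linear algebra, it also benefits from fast matrix multiplication. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ steps, with $2<\omega\le3$. Inverses and determinants then obey the same bound \citep{bunch}, and the proof of Lemma~\ref{lem:tree} holds with the exponents $3$ and $3/2$ replaced by $\omega$ and $\omega/2$ (and $\sqrt{2/3}$ by $(2/3)^{\omega/2-1}$). Both tasks thus take $O(N^{\omega/2})$ steps, the bound obtained by \citet{mucha} for planar matchings.

\appendix
\section{Technical Proofs}\label{app:proofs}

\textbf{Lemma~\ref{lem:sign} proof.} Let $H$ be a component of $(V,F)$. The product of the signs of its faces is $(-1)^{|V(H)|+|E(H)|}$, because $R$ supplies one minus sign per vertex and $\varepsilon$ one per edge. By Euler's formula, the exponent has the parity of the number of faces. So, for any orientation,
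\begin{equation}\label{eq:parity}
\text{every component has an even number of positive faces.}
\end{equation}

First take $F=E$. Reversing an edge between two different faces changes the signs of exactly these two. Take a rooted spanning tree of the dual graph and go through the non-root faces, children first. Whenever a face is positive, reverse the edge separating it from its parent. Afterwards only the root can be positive, and \eqref{eq:parity} rules this out.

Now suppose that all faces of $F$ are negative, and remove from $F$ an edge with darts $d,\bar d$. By \eqref{eq:S}, this exchanges rows $d$ and $\bar d$ of $S(\mathbf 1_F)$ and negates one of them. If $d$ and $\bar d$ were on different faces, these merge into one face of sign $-(-1)(-1)=-1$. Otherwise the edge was a bridge, and its face splits into two faces lying in different components. All other faces remain negative, so both new ones are negative by \eqref{eq:parity}. Induction covers all $F$. \qed

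\medskip\noindent
\textbf{Lemma~\ref{lem:det} proof.} Fix an edge $e$ with darts $d,\bar d$, and expand $\det(I-S)$ by linearity in these two rows. The terms containing at most one of $S_d,S_{\bar d}$ are affine in $(\cos\theta_e,\sin\theta_e)$. The term containing both is independent of $\theta_e$, since rotating two rows preserves a determinant. Hence the left side of \eqref{eq:det} is a polynomial of degree at most two in $t_e$, and so is the right side. Interpolating one variable at a time, it suffices to check $t\in\{-1,0,1\}^E$.

Let $F$ be the support of such a $t$, and let $(V,F)$ have $c$ components. By Euler's formula, $F$ has $f=|F|-N+2c$ faces. For a face $\phi$, let $t(\phi)=\pm1$ be the product of the weights along its boundary walk. By Lemma~\ref{lem:sign}, the entries of $S(t)$ along the corresponding cycle have product $-t(\phi)$, so
\[
\det A(t)=\prod_\phi\bigl(1+t(\phi)\bigr).
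\]
On the other hand, $w_t(x)=2^{|F|}$ if $x_e=t_e$ for all $e\in F$, and $w_t(x)=0$ otherwise. If some $t(\phi)=-1$, no such $x$ exists and both sides of \eqref{eq:det} vanish. If all $t(\phi)=1$, then the weights have product $1$ around every cycle of $(V,F)$, since a cycle is a sum of face boundaries modulo~$2$. There are then exactly $2^c$ such $x$, and
\[
2^NW(t)^2=2^{N+2(|F|+c-N)}=2^f\,2^{|F|}=\det A(t)\prod_e(1+t_e^2). \tag*{$\square$}
\]

\medskip\noindent
\textbf{Lemma~\ref{lem:pivot} proof.} Take a null vector of the principal submatrix on an index set $X$, and extend it by zeros to a vector $v$. Then $Sv$ agrees with $v$ on $X$. Since $\|Sv\|=\|v\|$, it vanishes outside $X$. Thus $Sv=v$, that is, $Av=0$. By Lemma~\ref{lem:det}, $\det A>0$, so $v=0$. \qed

\medskip\noindent
\textbf{Lemma~\ref{lem:tree} proof.} We use the separator theorem of \citet{lt}: given a planar graph with $k$ vertices and nonnegative vertex costs, one can partition its vertices in $O(k)$ steps into $P_1,P_2,P_3$ so that no edge joins $P_1$ to $P_2$, each of $P_1,P_2$ carries at most $2/3$ of the total cost, and $|P_3|\le3\sqrt k$.

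Let $U$ be a node with $k=|U|\ge2$ and $b=|\partial U|$. Apply the theorem to the subgraph of the medial graph induced by $U$, with the costs specified below. Form the children $U_1\supseteq P_1$ and $U_2\supseteq P_2$ by adding the elements of $P_3$ one at a time to the currently smaller side. Put $k_i=|U_i|$ and $b_i=|\partial U_i|$. Every link of $\partial U_i$ either is one of the at most $12\sqrt k$ links meeting $P_3$, or is a link of $\partial U$ meeting $P_i$.
\begin{enumerate}
\item If $b>360\sqrt k$, let the cost of an element be the number of links of $\partial U$ at it. Then $b_i\le\frac23b+12\sqrt k\le0.7\,b$.
\item Otherwise use unit costs. Then $k_i\le\max(\frac23k,\lceil k/2\rceil)=\frac23k$ and $b_i\le372\sqrt k$.
\end{enumerate}
In both cases neither child equals $U$, so the recursion ends in singletons.

Let $\Phi(U)$ be the sum of $|U'|+|\partial U'|^3$ over the subtree rooted at $U$. We show by induction that $\Phi(U)\le Lk^{3/2}+100b^3$ for a large absolute constant $L$. This holds at the leaves. In Case~1 we have $k\le b^3$ and $k_1^{3/2}+k_2^{3/2}\le k^{3/2}$, so
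\[
\Phi(U)\le2b^3+Lk^{3/2}+200\,(0.7\,b)^3\le Lk^{3/2}+100b^3.
\]
In Case~2,
\[
\Phi(U)\le(1+201\cdot372^3)\,k^{3/2}+\sqrt{2/3}\;Lk^{3/2}\le Lk^{3/2}
\]
once $L$ is large enough. At the root, $b=0$ and $k=|E|\le3N$, so $\Phi(E)=O(N^{3/2})$. Splitting $U$ takes $O(|U|)$ steps, so this also bounds the construction time. \qed

\medskip\noindent
\textbf{Lemma~\ref{lem:glue} proof.} We first recall the standard proof of Hall's theorem that a $3$-connected nonplanar $K_{33}$-free graph $H$ is $K_5$. By Kuratowski's theorem, $H$ contains a subdivision of $K_5$, with branch vertices $v_1,\dots,v_5$. Suppose that some branch path, say from $v_1$ to $v_2$, has interior vertices. Take a shortest path in $H-\{v_1,v_2\}$ from this interior to the rest of the subdivision. Up to symmetry it ends at $v_3$ or inside a branch path at $v_3$. Contracting gives a vertex $z$ adjacent to $v_1,v_2,v_3$. If instead no path is subdivided but $H$ has a sixth vertex $z$, Menger's theorem gives three paths from $z$ to the $K_5$, disjoint except at $z$ and ending at, say, $v_1,v_2,v_3$. In both cases $\{v_1,v_2,v_3\}$ and $\{z,v_4,v_5\}$ are the sides of a $K_{3,3}$ minor, a contradiction.

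Next we quote the algorithm of \citet{ht}, as corrected by \citet{gm}. In linear time, it splits a $2$-connected graph at pairs of vertices into a tree of \textit{split components} of linear total size. After parallel edges are identified, each split component is an edge, a triangle or a $3$-connected graph, and is a minor of the input. Together they cover the input and use no new vertices. Those containing a given vertex form a subtree. Two that are adjacent in the tree share exactly one edge, possibly a new one, and its two ends.

By depth-first search, list the blocks of $G$ so that each meets the earlier ones in at most one vertex. Keep bridges and isolated vertices as pieces. Replace every other block by its split components, listed parents first, from a root that contains the vertex shared with earlier blocks if there is one. By the subtree property this is a gluing sequence. Its pieces are minors of $G$, so they are planar or $K_5$.

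The time and the total size are $O(N+|E|)$. A piece with $n\ge2$ vertices has at most $3n-5$ edges, so it adds at most three edges per new vertex. Hence $|E|\le3N$. \qed

\end{document}
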